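# Learning Sparse Fermionic States in an Unknown Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tomography of $m$-mode fermionic states that are $k$-sparse in an *unknown* Gaussian rotated Fock basis. We show that every such state, pure or mixed, can be learned to error $\varepsilon$ with $\mathrm{poly}(m,k,1/\varepsilon)$ copies and time. This answers the fermionic case of a question of Sen, who gave near optimal algorithms for a known basis. We assume nothing about the basis, the support, the amplitudes or the particle number, and sparsity can be relaxed to a bound on the $\ell_1$ norm of the amplitudes. The main step is an algorithm that locates each significant basis state up to logarithmically many excitations. It works even when all low-order correlation functions equal those of the maximally mixed state.

## 1 Introduction

A quantum state with few nonzero amplitudes is easy to learn when the basis is known. Sen [Sen26] showed that $\tilde O(k/\varepsilon)$ copies and nearly linear time suffice for $k$ amplitudes. For fermions, however, the basis is usually unknown. A molecular wavefunction may be a short sum of Slater determinants in well chosen orbitals, yet have exponentially many terms in the orbitals that one measures. We therefore consider $m$-mode states

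$$|\psi\rangle=U\sum_{x\in S}\alpha_x|x\rangle,\qquad S\subseteq\{0,1\}^m,\quad |S|\le k, \tag{1}$$

where $U$ is an arbitrary fermionic Gaussian unitary and none of $U,S,\alpha$ is given. Sen asked whether these states can be learned with $\mathrm{poly}(m,k,1/\varepsilon)$ copies and time. We prove that they can.

**Theorem 1.1.** *There is an algorithm (Algorithm 3) that, given $k$, parameters $\varepsilon,\delta\in(0,1)$ and copies of a state of the form (1), outputs a description of a pure state $\hat\psi$ such that $|\langle\psi|\hat\psi\rangle|^2\ge1-\varepsilon$ with probability at least $1-\delta$. It uses $\mathrm{poly}(m,k,1/\varepsilon,\log(1/\delta))$ copies and time, and measures at most four copies jointly.*

A *description* is a polynomial-size quantum circuit that raises a flag with inverse polynomial probability and, when it does, outputs the state. Repeating the circuit prepares the state efficiently.

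The same algorithm handles a larger class. Write $g_x=U|x\rangle$ and $p_x=\langle g_x|\rho|g_x\rangle$. Call a mixed state $\rho$ *weakly $k$-sparse* in the basis $(g_x)$ if

$$\sum_x\sqrt{p_x}\le\sqrt k .$$

By Cauchy–Schwarz, this includes every state supported on $k$ basis vectors, whatever its rank.

**Theorem 1.2.** *Given $k,\varepsilon,\delta$ and copies of a state $\rho$ that is weakly $k$-sparse in an unknown Gaussian Fock basis, Algorithm 3 outputs a description of a state $\hat\rho$ such that $\|\rho-\hat\rho\|_1\le\varepsilon$ with probability at least $1-\delta$. It uses the same resources as in Theorem 1.1.*

The learner is improper: it returns a circuit for the state, and does not return $U$ and $S$. The degree of the polynomial is large, and we make no claim of optimality. Two features of the result deserve comment.

**Unknown orbitals.** Configuration interaction expansions with polynomially many terms are learnable in polynomial time without knowing the orbitals, at any filling. The same holds for expansions in Bogoliubov quasiparticles. These states can have volume-law entanglement, so matrix product state tomography does not apply.

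**Uninformative correlation functions.** Fix $t$, and let $S$ be a linear code whose distance and dual distance exceed $2t$. Dual BCH codes achieve this with $k=m^{O(t)}$. If all $|\alpha_x|$ are equal, every Majorana moment of (1) of degree at most $2t$ agrees with that of the maximally mixed state. Hence no method based on reduced density matrices of a fixed order can prove Theorem 1.1.

### 1.1 Prior Work

The case $k=1$ is tomography of pure Gaussian states. It can be done efficiently [AG23, MH25], and its optimal sample complexity is known [CFG+26]. The closest algorithm to ours in scope is that of Mele and Herasymenko [MH25]. It learns states prepared with $t$ local non-Gaussian gates in time $\mathrm{poly}(m,2^t)$. These are states of the form (1) whose support lies in a subcube of dimension $O(t)$, and the covariance matrix reveals the remaining modes. Recent work also learns products of small blocks under an unknown Gaussian unitary [HSO26, AAM26]. That class is incomparable with ours.

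Other families of hidden bases are better understood. A pure state that is sparse in a product basis is a matrix product state and is learnable by [CPF+10]. Lee, Jiang and Sharma [LJS26] treat this case with single-qubit measurements, in polynomial time for constant sparsity. Pure states that are sparse in an unknown Clifford basis are covered by the algorithmic polynomial Freiman–Ruzsa theorem of [ADGG26].

Arunachalam and Dutt [AD26] reduce learning superpositions over any class to weak agnostic learning of that class. Applying this to (1) would require an efficient agnostic learner for Gaussian states at fidelity $1/\mathrm{poly}(k)$, and we know of none. For example, the algorithm of [PZD26] for the closest $n$-particle Slater determinant takes time $m^{\mathrm{poly}(n,1/\varepsilon)}$. To our knowledge, no earlier algorithm for (1) is polynomial in both $m$ and $k$.

### 1.2 Gaussian States

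We collect the standard facts that we use; see [Bra05] for background. Let $m\ge2$. The Fock space $\mathcal H=\bigoplus_n\Lambda^n$ is the exterior algebra of $\mathbb C^m$, stored on $m$ qubits by the Jordan–Wigner map. Write $N$ for the number operator and $\Pi_n$ for the projector onto $\Lambda^n$. For matrices, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Hilbert–Schmidt and trace norms.

Let $\gamma_1,\dots,\gamma_{2m}$ be the Majorana operators, and let $Q=(Q_\alpha)$ list the operators $i\gamma_a\gamma_b$ with $a<b$. Up to phase, a *Gaussian unitary* is $e^{is\cdot Q}$ or $e^{is\cdot Q}\gamma_1$ with $s$ real. It has an efficient circuit. A *Gaussian state* always means a pure state $g=U|0\rangle$, and a *Gaussian Fock basis* is a basis $g_x=U|x\rangle$.

**Counting excitations.** For $g=U|0\rangle$ put $N_g=UNU^\dagger$. In a Gaussian Fock basis, $N_{g_x}g_y=|x-y|\,g_y$, where $|x-y|$ is the Hamming distance. For any state $\omega$ define

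$$d(\omega,g)=\operatorname{Tr}(\omega N_g),\qquad \Gamma(\omega)=(\operatorname{Tr}\omega Q_\alpha)_\alpha .$$

We have $N_g=\frac12(m-\Gamma(g)\cdot Q)$ and $\|\Gamma(\omega)\|^2\le m$, with equality for Gaussian states. Therefore $\sqrt{d(\omega,g)}$ is the Euclidean distance between the images of $\omega$ and $g$ under the map

$$\omega\mapsto\tfrac12\Big(\Gamma(\omega),\sqrt{m-\|\Gamma(\omega)\|^2}\Big).$$

So $\sqrt d$ obeys the triangle inequality. In particular, for Gaussian $g,h$,

$$\|\Gamma(\omega)-\Gamma(g)\|^2\le4d(\omega,g),\qquad N_g\preceq2N_h+2d(g,h). \tag{2}$$

The Bloch–Messiah theorem [BM62] says that every even Gaussian state can be written, up to phase, as

$$g=\bigwedge_j(\cos\theta_j+\sin\theta_j\,e_{2j-1}\wedge e_{2j}) \tag{3}$$

for some orthonormal $e_j$. An odd Gaussian state has one further occupied mode. Taking $h$ as the vacuum and multiplying over the factors gives, for $z>0$,

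$$\langle g|z^{N_h}|g\rangle\le\exp\big((z^2-1)\,d(g,h)/2\big). \tag{4}$$

**The beam splitter.** Identify $\mathcal H\otimes\mathcal H$ with the Fock space of $\mathbb C^m\otimes\mathbb C^2$. Let $B$ be the Gaussian unitary that applies $\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right)$ to the $\mathbb C^2$ factor of each particle. The contraction $J=(I\otimes\langle0|)B$ satisfies

$$J(u\otimes v)=2^{-(p+q)/2}\,u\wedge v\qquad(u\in\Lambda^p,\ v\in\Lambda^q). \tag{5}$$

The *convolution* of $\rho$ and $\sigma$ is $\rho\boxplus\sigma=\operatorname{Tr}_2[B(\rho\otimes\sigma)B^\dagger]$. It has been used to test and quantify non-Gaussianity [LB24, CSG25].

**Computational conventions.** A circuit *implements* a contraction, or a vector, if that contraction is a block of its unitary. *Access* to a subnormalized state $\sigma$ means a procedure that raises a flag with probability $\operatorname{Tr}\sigma$ and then outputs $\sigma/\operatorname{Tr}\sigma$. In Sections 2 and 3, one call counts as one step.

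For implemented $Y,Y'$, Hadamard and swap tests estimate $\operatorname{Tr}(\sigma Y)$ and $\operatorname{Tr}(\sigma Y\sigma Y')$ to additive error $\eta$, with failure probability $\delta$, using $O(\eta^{-2}\log(1/\delta))$ calls. Errors from gate synthesis and finite precision can be made exponentially small at polynomial cost, and we omit them.

### 1.3 Technical Overview

**Learning near a known Gaussian state.** Suppose that a significant $g_x$ has only $O(\log k)$ excitations over a known vacuum. Then the input correlates with a wedge power $A^{\wedge n}$ of a two-particle vector, with $n=O(\log k)$.

Treating this as a product of $n$ pairs loses a factor $n^{\Theta(n)}$, which is superpolynomial in $k$. Instead we build $A^{\wedge n}$ along a binary tree and amplify after each merge. A merge that produces $s$ pairs multiplies the cost by $2^{O(s)}$, so the total is $2^{O(n)}$. We keep only a small subspace at each node, as in matrix product state learning [CPF+10, BBK+25].

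**Finding a nearby Gaussian state.** This is the main step. Convolution destroys coherence between distant basis states, so $\omega=\rho\boxplus\rho$ is nearly a band matrix of width $O(\log(mk))$ in the hidden basis. View this matrix as a bipartite vector. Its two halves carry almost the same hidden label, and its entanglement entropy is $O(\log k)$.

If the label is still widely spread, a small random rotation of the hidden modes has almost the same effect on either half. A Hadamard test of that rotation on one half then lowers the entanglement by a constant, while creating only $O(1)$ excitations on average. We do not know these rotations, but they give a feasible point of a convex program that we can write down. Any near optimal solution works as well. After logarithmically many tests, the conditional state is concentrated near one Gaussian state.

The use of entropy as a budget for conditioning follows correlation rounding [BRS11, BH13]. Conditioning to expose hidden structure also underlies stabilizer bootstrapping [CGYZ25].

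**Learning sparse states.** We damp each neighborhood once it has been found, and repeat until all significant $g_x$ are covered. The learner for few excitations then serves as a weak learner. We boost it with the ridge projector of Arunachalam and Dutt [AD26], adapted to mixed states.

### 1.4 Open Questions

**Question.** *Can superpositions of $k$ Gaussian states that share no Fock basis be learned in polynomial time?*

The main obstacle is Lemma 3.3, which uses the commuting occupation numbers of the hidden basis.

**Question.** *Can the algorithm be made proper, sample optimal, or robust to a constant amount of noise?*

**Question.** *Does the analogous theorem hold for bosons of bounded energy?*

This is the other half of the question in [Sen26], and we do not address it.

## 2 The Few-Excitation Algorithm

We begin with the special case in which a nearby Gaussian state is known. No sparsity is needed here. For $A\in\Lambda^2$ write $A^{[s]}=A^{\wedge s}/\sqrt{s!}$. The normal form $A=\sum_ja_je_{2j-1}\wedge e_{2j}$ shows that $\|A^{[s]}\|\le\|A\|^s$.

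> **Algorithm 1: Learning a power of a pair**
>
> **Input:** Access to $\sigma$, and integers $n\ge1$ and $D\ge m^2$.
>
> 1. Let $\sigma_n=\operatorname{Tr}_2(J^\dagger\Pi_{2n}\sigma\Pi_{2n}J)$. We have access to this subnormalized state.
> 2. Let $K_1:\mathbb C^D\to\Lambda^2$ be a coordinate partial isometry onto $\Lambda^2$.
> 3. Build $K_n$ recursively. For $s\ge2$, put $s_1=\lfloor s/2\rfloor$ and $s_2=\lceil s/2\rceil$.
>    - Set $K'=J(K_{s_1}\otimes K_{s_2})$.
>    - Obtain $K''$ by applying $P_s$ (Lemma 2.3) to the singular values of $K'$.
>    - Find a Hermitian estimate of $K''^\dagger\sigma_nK''$ to operator norm $1/D$. Let the columns of $V$ be its top $D$ eigenvectors.
>    - Set $K_s=K''V:\mathbb C^D\to\Lambda^{2s}$.
> 4. Estimate $K_n^\dagger\sigma K_n$ to operator norm $1/D$. Return $\phi=K_nc$, where $c$ is a top unit eigenvector of the estimate.

The analysis needs three lemmas. The first is an exponential-scale form of the bound suggested by Yang's conjecture on fermionic reduced density matrices; see [Luo14, Vis25] for related estimates. We give a short proof in the Appendix.

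**Lemma 2.1 (Wedge products).** *For $u\in\Lambda^p$ and $v\in\Lambda^q$, we have $\|u\wedge v\|\le2^{(p+q)/4}\|u\|\|v\|$.*

**Lemma 2.2 (Reduction to pairs).** *Let $g$ be an even Gaussian state with $\langle g|N|g\rangle\le R$ and $\|\sigma^{1/2}g\|\ge e^{-R}$. Then there are $n\le6R+3$ and a unit $A\in\Lambda^2$ with $\|\sigma^{1/2}A^{[n]}\|\ge e^{-2R}/3$.*

*Proof.* Consider a factor $\cos\theta+\sin\theta\,P$ of (3), and take exponentials in the exterior algebra. If $\sin^2\theta\le\frac12$, write the factor as $\cos\theta\,e^{\tan\theta P}$. Otherwise write it as

$$\tfrac{\cos\theta+\sin\theta}2e^{P}+\tfrac{\cos\theta-\sin\theta}2e^{-P}.$$

In both cases the coefficients have $\ell_1$ norm at most 1, and each exponent has squared norm at most $2\sin^2\theta$. Since $\sum_j2\sin^2\theta_j\le R$, expanding the product gives some $A'$ with $\|A'\|^2\le R$ and $\|\sigma^{1/2}e^{A'}\|\ge e^{-R}$. Write $A'=\|A'\|A$ with $A$ a unit vector. Then

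$$e^{-R}\le\sum_n\frac{R^{n/2}}{\sqrt{n!}}\,\|\sigma^{1/2}A^{[n]}\|.$$

By Cauchy–Schwarz against $2^{-n/2}$, the weights sum to at most $\sqrt2e^R$. Those with $n>n_0=\lceil6R\rceil+2$ sum to at most $2^{-n_0/2}e^R\le e^{-R}/2$. The claim follows. ∎

**Lemma 2.3 (Amplification).** *There is an odd real polynomial $P_s$ of degree $O(2^s)$ with $\frac15\min(2^sx,1)\le P_s(x)\le1$ on $[0,1]$.*

*Proof.* Let $b=2^s+1$ and $w(t)=\sin(b\arcsin t)/t$. This is an even polynomial, because $b$ is odd. Put $P_s(x)=\int_0^xw^2\big/\int_0^1w^2$. Since $|w(t)|\le\min(b,1/t)$, the denominator is at most $2b$. For $t\le1/b$ we have $w(t)\ge2b/\pi$. Thus $P_s(x)\ge\frac2{\pi^2}\min(bx,1)$. ∎

We use quantum singular value transformation [GSLW19] in the following form. Given a circuit implementing $K$ and a real odd or even polynomial bounded by 1 on $[-1,1]$, one can implement the corresponding transform of the singular values of $K$. The number of uses of the circuit and its inverse is linear in the degree.

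**Theorem 2.4.** *Given access to $\sigma$, a Gaussian state $h$ and $R\ge1$, one can output a circuit implementing a vector $\phi$ with $\|\phi\|\le1$, in time $\mathrm{poly}(m,2^R,\log(1/\delta))$. The circuit makes no calls to $\sigma$. If some Gaussian $g$ has $d(g,h)\le R$ and $\langle g|\sigma|g\rangle\ge e^{-2R}$, then $\langle\phi|\sigma|\phi\rangle\ge2^{-O(R)}$ with probability at least $1-\delta$.*

*Proof.* Either $h$, or $h$ with one of its modes flipped, has the parity of $g$. The flip increases $d(g,h)$ by at most 1. We try both states as the vacuum, replacing $R$ by $R+1$. For each, we run Algorithm 1 for every $1\le n\le6R+3$, and take $\phi$ to be the vacuum for $n=0$. We return the candidate with the largest estimated value of $\langle\phi|\sigma|\phi\rangle$. It suffices to analyze the pair $n,A$ from Lemma 2.2, with $n\ge1$ and all estimates accurate.

For $y\in\Lambda^{2s}$, let $\|y\|_*$ be the Hilbert–Schmidt norm of the map $v\mapsto\sigma^{1/2}(y\wedge v)$ on $\Lambda^{2n-2s}$. By (5), $\|y\|_*^2=4^n\langle y|\sigma_n|y\rangle$. The elementary bound $\|u\wedge v\|^2\le\binom{p+q}p\|u\|^2\|v\|^2$ gives, for $y'\in\Lambda^{2s'}$,

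$$\|y\wedge y'\|_*\le(en/s')^{s'}\,\|y'\|\,\|y\|_*. \tag{6}$$

Define $\beta_1=1$ and $\beta_s=10\sqrt{s+1}\,\beta_{s_1}\beta_{s_2}$. At depth $j$, the recursion tree for $s$ has at most $2^j$ nodes, each of size at most $2s/2^j$. Summing logarithms gives $\beta_s=2^{O(s)}$.

We construct vectors $c_s$ with $\|c_s\|\le\beta_s$, and bound the error $\eta_s=\|A^{[s]}-K_sc_s\|_*$. For $s=1$ we can take $\eta_1=0$.

*Merging.* Let $y_i=K_{s_i}c_{s_i}$ and $y=\binom s{s_1}^{-1/2}y_1\wedge y_2$. Since $\binom s{s_1}\ge2^s/(s+1)$, Lemma 2.1 gives

$$\|y\|\le\sqrt{s+1}\,\beta_{s_1}\beta_{s_2}.$$

By (5), $y=K'c'$ for some $c'$ with $\|c'\|\le2^s\beta_{s_1}\beta_{s_2}$. Moreover,

$$A^{[s]}-y=\tbinom s{s_1}^{-1/2}\big[(A^{[s_1]}-y_1)\wedge A^{[s_2]}+y_1\wedge(A^{[s_2]}-y_2)\big].$$

Even forms commute, and $(en/s)^s$ increases with $s$ for $s\le n$. So (6) gives

$$\|A^{[s]}-y\|_*\le\beta_s(en/s)^s\max(\eta_{s_1},\eta_{s_2}).$$

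*Amplifying.* Expand $c'$ in right singular vectors of $K'$. Multiply each component with singular value $x>0$ by $x/P_s(x)\le5(x+2^{-s})$, and drop the kernel component. The resulting vector $c''$ satisfies $K''c''=y$ and

$$\|c''\|\le5(\|y\|+2^{-s}\|c'\|)\le\beta_s .$$

*Truncating.* Put $c_s=V^\dagger c''$. The matrix $K''^\dagger\sigma_nK''$ has trace at most 1, so its $(D+1)$st eigenvalue is at most $1/D$. Its quadratic form is therefore at most $3/D$ on unit vectors orthogonal to the columns of $V$. Hence $\|y-K_sc_s\|_*\le2^{n+1}\beta_s/\sqrt D$, and

$$\eta_s\le\beta_s(en/s)^s\Big(\max(\eta_{s_1},\eta_{s_2})+2^{n+1}/\sqrt D\Big).$$

Sizes decrease geometrically along each path from the root, so the product of the factors $\beta_s(en/s)^s$ along the path is $2^{O(n)}$. Thus $\eta_n\le2^{O(n)}/\sqrt D$.

Take $D=m^2+2^{O(R)}$ large enough that $\eta_n\le e^{-2R}/6$. On $\Lambda^{2n}$ we have $\|y\|_*=\|\sigma^{1/2}y\|$. So the top eigenvalue of $K_n^\dagger\sigma K_n$ is at least $(e^{-2R}/6\beta_n)^2=2^{-O(R)}$. Step 4 loses at most $2/D$, which is less than half of this for large enough $D$.

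Finally, let $C_s$ be the size of the circuit for $K_s$. Then

$$C_s\le O(2^s)\big(C_{s_1}+C_{s_2}+\mathrm{poly}(m,n,D)\big).$$

The exponents again sum geometrically, so $C_n\le2^{O(n)}\mathrm{poly}(m,D)$. All estimated matrices have $\mathrm{poly}(D)$ entries. This proves the time bound. ∎

## 3 The Localization Algorithm

Fix a Gaussian Fock basis $(g_x)$. It is used only in the analysis. For a matrix $X$ on $\mathcal H$ with $\|X\|_2=1$, write $X_{xy}=\langle g_x|X|g_y\rangle$. Define its *width*, *radius* and *entropy* by

$$\Delta(X)=\sum_{x,y}|X_{xy}|^2|x-y|,\qquad r(X)=\min_{g\text{ Gaussian}}d(XX^\dagger,g),\qquad H(X)=S(X^\dagger X),$$

where $S$ is the von Neumann entropy in nats. Write $Xg_y=\sqrt{q_y}\,v_y$ with unit vectors $v_y$. Then

$$XX^\dagger=\sum_yq_yv_yv_y^\dagger,\qquad\Delta(X)=\sum_yq_y\,d(v_y,g_y).$$

The triangle inequality gives, for every Gaussian $h$,

$$\sum_yq_y\,d(g_y,h)\le2\Delta(X)+2d(XX^\dagger,h). \tag{7}$$

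To *measure* $X$ with Kraus operators $(E_j)$ means to replace it by $X'=E_jX/\|E_jX\|_2$ with probability $\|E_jX\|_2^2$. Since $\mathbb E\,X'^\dagger X'=X^\dagger X$, concavity gives $\mathbb EH(X')\le H(X)$. If $\mathcal E$ is the channel averaged over all outcomes and random choices, then

$$\mathbb E\,\Delta(X')=\sum_yq_y\,d(\mathcal E(v_yv_y^\dagger),g_y). \tag{8}$$

We next define the convex program. For a real positive semidefinite matrix $\Sigma$, let

$$\mathcal L_\Sigma(Y)=\sum_{\alpha,\beta}\Sigma_{\alpha\beta}[Q_\alpha,[Q_\beta,Y]].$$

This map is positive semidefinite for the Hilbert–Schmidt inner product. It preserves the real span of the $Q_\alpha$, where it acts by a symmetric matrix $L_\Sigma\succeq0$. Identify matrices with vectors in $\mathcal H\otimes\mathcal H$, so that conjugation by $W$ becomes $W\otimes\overline W$.

Given $X$, a Gaussian state $h$ and $R>0$, put $\lambda=XX^\dagger$ and

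$$f(\Sigma)=\operatorname{Tr}\big[(\lambda\otimes\bar\lambda)(\mathcal L_\Sigma-\tfrac12\mathcal L_\Sigma^2)\big]-2\langle X,\mathcal L_\Sigma X\rangle .$$

The program is

$$\text{maximize }f(\Sigma)\quad\text{subject to}\quad0\preceq\Sigma\preceq I,\quad L_\Sigma\preceq I/R,\quad\Gamma(h)^TL_\Sigma\Gamma(h)\le1. \tag{9}$$

Its objective is a concave quadratic in $\mathrm{poly}(m)$ variables, and its constraints are linear matrix inequalities.

A *$\Sigma$-rotation* is a random Gaussian unitary $W$, with a uniformly random global phase, such that $\mathbb E[WYW^\dagger]=e^{-\mathcal L_\Sigma}(Y)$. To sample one, write $\Sigma=\sum_{a=1}^Ms_as_a^T$. Multiply $\nu$ independent factors $\exp(\pm i\sqrt{2M/\nu}\,s_a\cdot Q)$, with uniform signs and indices, and then multiply by a random phase.

Each factor acts on average as $1-\mathcal L_\Sigma/\nu+O(\mathrm{poly}(m)/\nu^2)$. So the required identity holds up to operator norm error $\mathrm{poly}(m)/\nu$. The constants in Lemma 3.2 leave room for this error when $\nu$ is a large polynomial.

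> **Algorithm 2: Localization**
>
> **Input:** Access to $\omega$, and $\ell\ge\ln(m+1)$. The parameters $T,R_*=O(\ell)$ are fixed in the proof of Theorem 3.4.
>
> Start from $X=\omega/\|\omega\|_2$. Repeat at most $T$ times:
>
> 1. Find a Gaussian $h$ and a number $R$ with $d(XX^\dagger,h)\le R\le r(X)+1$. If $R\le R_*$, return $h$.
> 2. Draw $b$ uniformly from $[R,2R]$. Measure which of the intervals $[0,b],(b,2b],(2b,4b],\dots$ contains $N_h$. Let $R'=2^jb$ be the right endpoint of the observed interval.
> 3. Solve (9) for the current $X$, with $h$ and $R'$, to additive error $10^{-7}$. Draw a $\Sigma$-rotation $W$ and measure with the Kraus operators $(1\pm W)/2$.
>
> If nothing has been returned, return the vacuum.

The algorithm does not hold $X$ in a quantum register. It stores the product $K$ of the Kraus operators, so that $X=K\omega/\|K\omega\|_2$, and draws outcomes classically from estimated probabilities. We first show that both measurements barely increase the width.

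**Lemma 3.1 (Measuring a shell).** *Suppose that $R\ge4$, $d(XX^\dagger,h)\le R$ and $\Delta(X)\le R$. Then step 2 satisfies $\mathbb Ej\le2$ and $\mathbb E\Delta(X')\le\Delta(X)+96$.*

*Proof.* Markov's inequality gives $\Pr[j\ge i]\le2^{1-i}$ for $i\ge1$, which proves the first claim.

Take $h$ as the vacuum and fix a Gaussian $g$. Since $N_g$ is quadratic, it connects only particle numbers that are equal or differ by 2. The measurement deletes the terms between $n$ and $n+2$ exactly when an endpoint $2^ib$ lies in $[n,n+2)$. The endpoint $2^ib$ is uniform on $[2^iR,2^{i+1}R]$. So the density of endpoints at $t$ is at most $2/t$, and it is zero below $R$. The deletion therefore has probability at most $4/\max(n,R)$.

For a unit vector $v$, positivity of $N_g$ and (2) give

$$\begin{aligned}2|\langle v|\Pi_nN_g\Pi_{n+2}|v\rangle|&\le\langle v|\Pi_nN_g\Pi_n+\Pi_{n+2}N_g\Pi_{n+2}|v\rangle\\&\le2\big(n+2+d(g,h)\big)\big(\|\Pi_nv\|^2+\|\Pi_{n+2}v\|^2\big).\end{aligned}$$

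Summing over $n$, the expected increase of $d(v,g)$ is at most $16(2+d(g,h)/R)$. Apply this to $(v_y,g_y)$ and use (7) and (8). ∎

**Lemma 3.2 (Measuring a rotation).** *Suppose that $d(XX^\dagger,h)\le R$, that $\Delta(X)\le R$, and that $\Sigma$ is feasible for (9). Measuring with $(1\pm W)/2$, for a $\Sigma$-rotation $W$, gives*

$$\mathbb E\Delta(X')\le\Delta(X)+6,\qquad\mathbb E\,r(X')\le r(X)+6 .$$

*If $f(\Sigma)\ge10^{-7}$, then also $\mathbb EH(X')\le H(X)-c_0$ for an absolute constant $c_0>0$.*

*Proof.* Drop the subscript $\Sigma$. The averaged channel is $\mathcal E=\frac12(1+e^{-\mathcal L})$. For any state $\xi$, the constraints and (2) give

$$\Gamma(\xi)^TL\Gamma(\xi)\le2+2\|\Gamma(\xi)-\Gamma(h)\|^2/R\le2+8d(\xi,h)/R .$$

Since $0\preceq1-e^{-L}\preceq L$, every Gaussian $g$ satisfies

$$d(\mathcal E(\xi),g)-d(\xi,g)=\tfrac14\Gamma(\xi)^T(1-e^{-L})\Gamma(g)\le\frac12+\frac{d(\xi,h)+d(g,h)}R .$$

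Averaging over $(\xi,g)=(v_y,g_y)$ and using (7) bounds the increase in width by $5.5$. For the radius, take $\xi=\lambda$ and let $g$ attain $r(X)$. Then $d(g,h)\le4R$, so the increase is again at most $5.5$.

For the entropy, fix $W$ and let $Z=(W+W^\dagger)/2$. The expected entropy decrease is the mutual information of the classical-quantum state

$$\sum_\pm|\pm\rangle\langle\pm|\otimes X^\dagger\tfrac{1\pm Z}2X .$$

Test this state against the outcome sign times $Z$. Pinsker's inequality bounds its mutual information below by $\kappa^2/2$, where

$$\kappa=\operatorname{Tr}(X^\dagger ZXZ)-\operatorname{Tr}(X^\dagger ZX)\operatorname{Tr}(X^\dagger XZ).$$

Put $u=\operatorname{Tr}(\lambda W)$ and $Y=(W-u)X$. Then $\langle Y,X\rangle=0$ and $\|Y\|_2^2=1-|u|^2$. The average of $\kappa$ over the global phase of $W$ is

$$\tfrac12\operatorname{Re}\langle Y,XW\rangle=\tfrac12\operatorname{Re}\langle Y,Y-[W,X]\rangle\ge\tfrac14\big(1-|u|^2-\|[W,X]\|_2^2\big).$$

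Now $\mathbb E|u|^2=\operatorname{Tr}[(\lambda\otimes\bar\lambda)e^{-\mathcal L}]$ and $\mathbb E\|[W,X]\|_2^2=2\langle X,(1-e^{-\mathcal L})X\rangle$. The inequalities $t-t^2/2\le1-e^{-t}\le t$ for $t\ge0$ give $\mathbb E\kappa\ge f(\Sigma)/4$. By Jensen's inequality we may take $c_0=\frac12(10^{-7}/5)^2$. ∎

The hidden basis now supplies a good feasible point.

**Lemma 3.3 (An informative rotation exists).** *Let $R\ge4$, and let the range of $X$ lie in the subspace $N_h\le R$. If $r(X)\ge R/32$ and $\Delta(X)\le R/128$, then the optimum of (9) is at least $2\cdot10^{-7}$.*

*Proof.* The occupation numbers of the hidden basis are $n_i=\frac12(1-z_i\cdot Q)$ for some orthonormal vectors $z_i$. Take

$$\Sigma=\frac t{4R}\sum_iz_iz_i^T,\qquad t=\frac1{32000}.$$

Then $\mathcal L_\Sigma=\frac tR\sum_i[n_i,[n_i,\cdot]]$ multiplies the $(x,y)$ entry of a matrix by $t|x-y|/R$.

A quadratic operator has entries only at distances 0 and 2, so $L_\Sigma\preceq(2t/R)I$. Also $L_\Sigma\Gamma(g_y)=0$ for every $y$, because $N_{g_y}$ is diagonal. By (7), some $y_0$ has $d(g_{y_0},h)\le4R$. So (2) gives

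$$\Gamma(h)^TL_\Sigma\Gamma(h)\le\frac{2t}R\|\Gamma(h)-\Gamma(g_{y_0})\|^2\le32t .$$

Thus $\Sigma$ is feasible.

Draw $x,x'$ independently from the diagonal of $\lambda$. Then

$$f(\Sigma)=\frac tR\big(\mathbb E|x-x'|-2\Delta(X)\big)-\frac{t^2}{2R^2}\,\mathbb E|x-x'|^2 .$$

For each $x'$ we have $\mathbb E_x|x-x'|=d(\lambda,g_{x'})\ge r(X)$. So the first term is at least $t/64$.

The operator $N_{g_{y_0}}$ maps the subspace $N_h\le R$ into $N_h\le R+2$. By (2), its compression to the latter has norm at most $2(R+2)+8R\le11R$. Hence

$$\mathbb E|x-x'|^2\le4\,\mathbb E|x-y_0|^2=4\|N_{g_{y_0}}X\|_2^2\le484R^2 .$$

Therefore $f(\Sigma)\ge t/64-242t^2>2\cdot10^{-7}$. ∎

**Theorem 3.4.** *Algorithm 2 can be run in time $2^{O(\ell)}$ on any input. Suppose that $\|\omega\|_2\ge e^{-\ell}$ and that $\Delta(\omega/\|\omega\|_2)\le\ell$ in some Gaussian Fock basis. Then, with probability at least $1/2$, the output satisfies*

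$$\operatorname{Tr}(2^{-N_h}\omega)\ge2^{-O(\ell)}.$$

*Proof.* We first analyze an ideal run, in which outcomes have their exact probabilities and steps 1 and 3 meet their specifications. Define the nonnegative potential

$$\Psi(X)=\frac5{c_0}H(X)+\log_2(r(X)+1).$$

The von Neumann entropy is at most the Rényi entropy of order $1/2$. So initially $H(X)\le2\ln(\|\omega\|_1/\|\omega\|_2)\le2\ell$. Also $r(X)\le m$. Choose $T=O(\ell)$ so that initially $\Psi\le T/10$, and set $R_*=1280(\ell+102T)$.

Call the run *spoiled* as soon as the width exceeds $R_*/128$ after either measurement. At that point we stop the analysis and set $\Psi=0$.

*The width stays small.* Until the run is spoiled, Lemmas 3.1 and 3.2 apply. The expected width at the stopping time is therefore at most $\ell+102T$. By Markov's inequality, the run is spoiled with probability at most $1/10$.

*The potential falls.* Consider a round $X\to X'\to X''$ that passes step 1. We claim that, conditionally on everything up to the end of step 2,

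$$\mathbb E\Psi(X'')\le\frac5{c_0}H(X')+\log_2R'-4. \tag{10}$$

This is immediate if step 2 spoils the run. Otherwise there are two cases.

- If $r(X')<R'/32$, then Lemma 3.2 gives $\mathbb E\,r(X'')+1\le R'/32+7\le R'/16$. The expected entropy does not increase.
- If $r(X')\ge R'/32$, then Lemma 3.3 shows that step 3 finds $f(\Sigma)\ge10^{-7}$. The expected entropy falls by $c_0$, while $\mathbb E\,r(X'')+1\le R'+7\le2R'$.

In both cases, (10) follows from concavity of the logarithm. By Lemma 3.1,

$$\mathbb E\log_2R'\le\log_2R+3\le\log_2(r(X)+1)+3 .$$

Also $\mathbb EH(X')\le H(X)$. So each such round lowers $\Psi$ by at least 1 in expectation. The expected number of these rounds is at most $T/10$, and there are $T$ of them with probability at most $1/10$.

*The observed outcomes are not too unlikely.* The ratio $\|K\omega\|_2^2/\|\omega\|_2^2$ is the product of the conditional probabilities of the observed outcomes. A nonnegative integer variable of mean at most 2 has entropy below 2. So the two outcomes of a round have conditional entropy at most 3. The negative logarithm of the ratio thus has mean at most $3T$. With probability at least $9/10$,

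$$\|K\omega\|_2^2\ge e^{-2\ell-30T}\quad\text{throughout the run.} \tag{11}$$

*The output is good.* With probability at least $7/10$, the run returns in step 1, is not spoiled, and satisfies (11). Draw $(x,y)$ with probability $|X_{xy}|^2$, and let $w_x$ be the normalization of $X^\dagger g_x$. In the metric $\sqrt d$, the four steps of the path

$$w_x,\quad g_x,\quad g_y,\quad v_y,\quad h$$

have mean square lengths $\Delta(X),\Delta(X),\Delta(X)$ and $d(XX^\dagger,h)$. Each is at most $R_*$. Since $X^\dagger X=\mathbb E\,w_xw_x^\dagger$, we get $d(X^\dagger X,h)\le16R_*$.

Jensen's inequality gives $\operatorname{Tr}(2^{-N_h}X^\dagger X)\ge2^{-16R_*}$. Since $K$ is a contraction and $\omega^2\preceq\omega$, (11) gives $X^\dagger X\preceq e^{2\ell+30T}\omega$. This proves the claimed bound.

*Implementation.* Every quantity that the algorithm needs is a polynomial in numbers of the form

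$$\operatorname{Tr}(X^\dagger YXY')=\frac{\operatorname{Tr}(\omega K^\dagger YK\omega Y')}{\operatorname{Tr}(\omega K^\dagger K\omega)} .$$

Here $Y,Y'$ are measurement operators or products of at most four $Q_\alpha$. The contraction $K$ has a circuit of size $\mathrm{poly}(m,\ell)$. While (11) holds, a fixed budget of $2^{O(\ell)}$ swap tests estimates all these numbers to error $2^{-C\ell}$, for any chosen constant $C$.

Step 1 rounds the estimate of $\Gamma(XX^\dagger)$ to the nearest Gaussian covariance, using the normal form of a real antisymmetric matrix. In step 3, the constraints are known exactly and contain a ball of inverse polynomial radius. We round the estimated quadratic part of $f$ to a negative semidefinite form and solve the program in polynomial time.

With sufficient accuracy, the actual and ideal runs can be coupled to agree while (11) holds, except with probability $1/10$. The success probability is therefore at least $6/10$. Stopping when the budget is exhausted makes the time bound unconditional. ∎

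## 4 The Sparse State Algorithm

Let $\rho$ be weakly $k$-sparse in the basis $(g_x)$. Set

$$\zeta=\varepsilon^2/100,\qquad\tau=\zeta^4/(16k),\qquad\ell=C\ln(mk/\tau)$$

for a large constant $C$. Call $x$ *heavy* if $p_x\ge\tau$. The parameters $T_1,R,T_2$ are fixed in the proofs below.

> **Algorithm 3: Sparse state tomography in an unknown basis**
>
> **Input:** Copies of $\rho$, and $k,\varepsilon,\delta$.
>
> 1. Set $E=I$. For $t=1,\dots,T_1$:
>    - Run Algorithm 2 on $\omega=\rho\boxplus(E\rho E^\dagger)$, obtaining $h_t$.
>    - Replace $E$ by $(1-0.9^{N_{h_t}})^{1/2}E$.
> 2. Let $\Phi$ be a matrix with no columns. Repeat $T_2$ times:
>    - Set $F=(I+\Phi\Phi^\dagger)^{-1}$.
>    - For each $h_t$, apply Theorem 2.4 to $(F\rho F,h_t,R)$. Append all the output vectors to $\Phi$.
> 3. With $G=\Phi^\dagger\Phi$, find an estimate $\hat M\succeq0$ of $M=(I+G)^{-1}\Phi^\dagger\rho\,\Phi(I+G)^{-1}$.
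> 4. Return a circuit for $\hat\rho\propto\Phi\hat M\Phi^\dagger$.

The next lemma connects convolution to Theorem 3.4. Its proof is in the Appendix. The state $\sigma$ in it need not be sparse, which is what allows us to filter it freely.

**Lemma 4.1 (Convolution).** *Let $\sigma$ be any nonzero subnormalized state, and let $\omega=\rho\boxplus\sigma$. For every Gaussian $g$ and every $b>0$:*

1. $\langle g|\omega|g\rangle\ge\langle g|\rho|g\rangle\langle g|\sigma|g\rangle$.
2. $\operatorname{Tr}(2^{-N_g}\omega)\le45\operatorname{Tr}(0.9^{N_g}\sigma)$.
3. $\Delta(\omega/\|\omega\|_2)\le2b+16mk^22^{-b/2}/\|\omega\|_2^2$.

**Lemma 4.2 (Covering the heavy states).** *There are $T_1=2^{O(\ell)}\ln(3/\delta)$ and $R=O(\ln(T_1/\tau))$ such that, with probability at least $1-\delta/3$, every heavy $x$ has $d(g_x,h_t)\le R$ for some $t\le T_1$.*

*Proof.* Set $R=12\ln(2T_1/\sqrt\tau)$. Suppose that, at the start of some iteration, a heavy $x$ has $d(g_x,h_s)>R$ for all earlier $s$. Telescoping, the inequality $1-\sqrt{1-a}\le a$, and (4) with $z=0.81$ give

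$$\|E^\dagger g_x-g_x\|\le\sum_s\|0.9^{N_{h_s}}g_x\|\le T_1e^{-R/12}=\sqrt\tau/2 .$$

So $\sigma=E\rho E^\dagger$ satisfies $\langle g_x|\sigma|g_x\rangle=\|\rho^{1/2}E^\dagger g_x\|^2\ge\tau/4$.

Lemma 4.1(1) now gives $\|\omega\|_2\ge\tau^2/4\ge e^{-\ell}$. Part (3), with $b=\ell/4$, shows that the width is at most $\ell$ when $C$ is large. By Theorem 3.4 and part (2), with probability at least $1/2$,

$$\operatorname{Tr}(0.9^{N_{h_t}}\sigma)\ge\mu_1=2^{-O(\ell)} .$$

The left side is exactly the amount by which this iteration lowers $\operatorname{Tr}\sigma$. The trace never increases, so there can be at most $1/\mu_1$ such successes.

Take $T_1=\lceil8\mu_1^{-1}\ln(3/\delta)\rceil$. While a heavy state remains uncovered, each iteration succeeds with conditional probability at least $1/2$. So one remains uncovered at the end with probability at most

$$\Pr[\mathrm{Bin}(T_1,\tfrac12)\le1/\mu_1]\le e^{-T_1/8}\le\delta/3 .\qquad∎$$

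**Lemma 4.3 (Boosting).** *Assume the conclusion of Lemma 4.2. For some $T_2=2^{O(R)}$, the final matrix $F=(I+\Phi\Phi^\dagger)^{-1}$ satisfies $\operatorname{Tr}(\rho F)<\zeta$ with probability at least $1-\delta/3$.*

*Proof.* Suppose that $\operatorname{Tr}(\rho F)\ge\zeta$ at the start of an iteration. Put $\sigma=F\rho F$ and $\sigma_x=\langle g_x|\sigma|g_x\rangle$. The strings that are not heavy have total probability at most $\sqrt\tau\sum_x\sqrt{p_x}\le\zeta^2/4$. By Cauchy–Schwarz,

$$\zeta\le\sum_x|\langle g_x|\rho F|g_x\rangle|\le\sum_x\sqrt{p_x\sigma_x}\le\sqrt k\max_{x\text{ heavy}}\sqrt{\sigma_x}+\zeta/2 .$$

So some heavy $x$ has $\sigma_x\ge\zeta^2/(4k)\ge e^{-2R}$. For a center $h_t$ that covers it, Theorem 2.4 returns $\phi$ with $\langle\phi|\sigma|\phi\rangle\ge\mu_2=2^{-O(R)}$.

Appending $\phi$ changes $F$ to

$$F-\frac{F\phi\phi^\dagger F}{1+\phi^\dagger F\phi},$$

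which lowers $\operatorname{Tr}(\rho F)$ by at least $\mu_2/2$. Appending the other vectors can only lower it further. Thus $T_2=\lceil2/\mu_2\rceil$ iterations suffice. We give each call failure probability $\delta/(3T_1T_2)$. ∎

*Proof of Theorems 1.1 and 1.2.* Assume the conclusions of Lemmas 4.2 and 4.3. Let $\nu=T_1T_2$ be the number of columns of $\Phi$, so that $\|\Phi\|^2\le\nu$. Since $I-F=\Phi(I+G)^{-1}\Phi^\dagger$, we have $\Phi M\Phi^\dagger=(I-F)\rho(I-F)$. Therefore

$$\|\rho-\Phi M\Phi^\dagger\|_1\le2\|F\rho\|_1\le2\sqrt{\operatorname{Tr}(\rho F^2)}\le\varepsilon/5 .$$

Hadamard tests estimate the entries of $G$ and $\Phi^\dagger\rho\Phi$, and the inversion is stable because $I+G\succeq I$. So in polynomial time, and with failure probability $\delta/3$, we obtain $\hat M\succeq0$ with $\|\hat M-M\|_1\le\varepsilon/(5\nu)$. Then $\|\rho-\Phi\hat M\Phi^\dagger\|_1\le2\varepsilon/5$, and normalization at most doubles the error.

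If $\rho$ is pure, then $M$ has rank one. In that case we take $\hat M$ to be the best positive rank-one approximation to a slightly more accurate estimate. The output is then pure and has fidelity at least $1-\varepsilon$.

It remains to bound the resources. To implement $\Phi/\sqrt\nu$, prepare column $i$ controlled on $i$, and project the index onto the uniform superposition. Unused columns are set to zero. Applying this to $\hat M/\operatorname{Tr}\hat M$ prepares $\hat\rho$ with probability $\Omega(1/\nu)$, since $\operatorname{Tr}M\le1$. This is the output circuit.

The filter $E$ is a product of $T_1$ functions of known number operators, so it has a polynomial-size circuit. To implement $F$, we apply singular value transformation to $\Phi^\dagger/\sqrt\nu$, using a truncation of

$$\frac1{1+\nu x^2}=\frac1{1+\nu}\sum_{j\ge0}\Big(\frac{\nu(1-x^2)}{1+\nu}\Big)^j .$$

The truncations are even, are bounded by 1 on $[-1,1]$, and reach error $\eta$ at degree $O(\nu\log(1/\eta))$.

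The circuits for the columns of $\Phi$ make no calls to earlier filters, so costs add across iterations. Finally, $2^\ell$ and $2^R$ are polynomial in $m,k,1/\varepsilon$ and $\log(1/\delta)$. The largest joint measurement is the swap test on two copies of $\omega$, which uses four copies of $\rho$. ∎

# Appendix

## A Beam Splitter Estimates

**Lemma A.1 (Changing the vacuum).** *For every Gaussian $g$, there are unitaries $V,V'$ such that $V\otimes V'$ commutes with $B$ and $VNV^\dagger=V'NV'^\dagger=N_g$.*

*Proof.* The Majorana operators of the two copies are $c_a=\gamma_a\otimes I$ and $c_a'=(-1)^N\otimes\gamma_a$. The unitary $B$ is generated by $\sum_ac_ac_a'$.

If $g=W|0\rangle$ with $W=e^{is\cdot Q}$, then $W\otimes W$ rotates both families by the same orthogonal matrix. It therefore commutes with $B$. If $g=W\gamma_1|0\rangle$, use $(W\otimes W)c_1c_1'$ instead. The factor $c_1c_1'=\gamma_1(-1)^N\otimes\gamma_1$ is a product unitary that commutes with every $c_ac_a'$. ∎

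**Lemma A.2 (Product inputs split evenly).** *Let $u\in\Lambda^p$ and $v\in\Lambda^q$ be unit vectors, let $n=p+q$, and let $z>0$. Then*

$$\langle u\otimes v|B^\dagger(z^N\otimes I)B|u\otimes v\rangle\le\Big(\frac{1+z^2}2\Big)^{n/2}.$$

*Proof.* For a $2\times2$ matrix $G$, let $\widehat G$ apply $G$ to the $\mathbb C^2$ factor of every particle. Regard $u,v$ as antisymmetric tensors. Put $f=f_1^{\otimes p}\otimes f_2^{\otimes q}$, where $f_1,f_2$ is the standard basis of $\mathbb C^2$. The two-copy Fock vector is $\binom np^{1/2}$ times the antisymmetric projection of $(u\otimes v)\otimes f$. Its expectation of $\widehat G$ is therefore

$$\langle\widehat G\rangle=\frac1{p!q!}\sum_{\pi\in S_n}\operatorname{sgn}(\pi)\,\langle u\otimes v|\pi|u\otimes v\rangle\,\langle f|\pi G^{\otimes n}|f\rangle .$$

Suppose that $\pi$ moves $j$ positions from the first block to the second. Up to permutations within the blocks, it is a product of $j$ disjoint transpositions across them. By antisymmetry,

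$$\operatorname{sgn}(\pi)\langle u\otimes v|\pi|u\otimes v\rangle=(-1)^j\operatorname{Tr}(\rho_u^{(j)}\rho_v^{(j)}),$$

where $\rho^{(j)}$ denotes the $j$-particle marginal. This trace is nonnegative. So there are numbers $t_j\ge0$, independent of $G$, with

$$\langle\widehat G\rangle=\sum_jt_j\,G_{11}^{p-j}G_{22}^{q-j}(-G_{12}G_{21})^j .$$

The operator in the statement is $\widehat G$ for $G=\left(\begin{smallmatrix}a&b\\b&a\end{smallmatrix}\right)$, where $a=(z+1)/2$ and $b=(z-1)/2$. Replacing $G$ by $\left(\begin{smallmatrix}a&b\\-b&a\end{smallmatrix}\right)$ replaces every term by its absolute value. The latter matrix is $\sqrt{a^2+b^2}$ times a rotation, so the sum is at most $(a^2+b^2)^{n/2}$. ∎

*Proof of Lemma 2.1.* Let $u,v$ be unit vectors. The left side in Lemma A.2 is at least $z^n\|J(u\otimes v)\|^2$. Letting $z\to\infty$ gives $\|J(u\otimes v)\|^2\le2^{-n/2}$. Now apply (5). ∎

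## B Properties of the Convolution

*Proof of Lemma 4.1.* (1) By Lemma A.1, $B$ fixes $g\otimes g$. The probability that the first output is $g$ is at least the probability that both outputs are $g$. The latter equals $\langle g|\rho|g\rangle\langle g|\sigma|g\rangle$.

(2) By linearity and Lemma A.1, we may take $g$ to be the vacuum and the inputs to be unit vectors $u,w$. Let $u_p,w_q$ be their homogeneous components. Apply Lemma A.2 with $z=1/2$, and note that $\sqrt{5/8}<0.8$. The triangle inequality gives

$$\|(2^{-N/2}\otimes I)B(u\otimes w)\|\le\Big(\sum_p0.8^{p/2}\|u_p\|\Big)\Big(\sum_q0.8^{q/2}\|w_q\|\Big).$$

By Cauchy–Schwarz, the squares of the two factors are at most $5$ and $9\langle w|0.9^N|w\rangle$.

(3) Fix a unit vector $w$. Let $M_x$ be the coefficient matrix of $B(g_x\otimes w)$ in the basis $g_y\otimes g_z$, so that $\|M_x\|_2=1$. In the basis $(g_y)$,

$$\rho\boxplus ww^\dagger=\sum_{x,x'}\rho_{xx'}M_xM_{x'}^\dagger,\qquad\sum_{x,x'}|\rho_{xx'}|\le\Big(\sum_x\sqrt{p_x}\Big)^2\le k .$$

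Split $w$ according to the eigenvalue $n$ of $N_{g_x}$, and write $M_x=\sum_nM_{x,n}$ accordingly. By Lemma A.1, $B$ conserves $N_{g_x}\otimes I+I\otimes N_{g_x}$. So $M_{x,n}$ is supported on the entries with $|y-x|+|z-x|=n$. It is a direct sum of blocks indexed by $p=|y-x|$.

To bound the norm of a block, use Lemma A.1 to make $g_x$ the vacuum. For unit vectors $u\in\Lambda^p$, $v\in\Lambda^{n-p}$ and $w'\in\Lambda^n$, Lemma 2.1 gives

$$|\langle u\otimes v|B|0\otimes w'\rangle|=2^{-n/2}|\langle u\wedge v|w'\rangle|\le2^{-n/4}.$$

Put $M_x^{\le}=\sum_{n\le b}M_{x,n}$. By Cauchy–Schwarz over the components of $w$,

$$\|M_x-M_x^{\le}\|\le\Big(\sum_{n>b}2^{-n/2}\Big)^{1/2}\le2\cdot2^{-b/4}.$$

Consequently $\|M_xM_{x'}^\dagger-M_x^{\le}(M_{x'}^{\le})^\dagger\|_2\le4\cdot2^{-b/4}$.

Each $M_x^\le$ vanishes on entries with $|y-z|>b$. So each product $M_x^{\le}(M_{x'}^{\le})^\dagger$ vanishes on entries at distance greater than $2b$. Sum over $x,x'$ and average over a decomposition of $\sigma$ into pure states. The entries of $\omega$ at distance greater than $2b$ then have Hilbert–Schmidt norm at most $4k2^{-b/4}$. All distances are at most $m$, so

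$$\sum_{y,z}|\omega_{yz}|^2|y-z|\le2b\,\|\omega\|_2^2+16mk^22^{-b/2}.$$

Dividing by $\|\omega\|_2^2$ completes the proof. ∎
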